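# Safe Reinforcement Learning without Invariant Sets via Coalescing Rollouts

Claude

*Autonomous unpublished manuscript*

Abstract—**Statistical shielding certifies an action by simulating a backup policy until it reaches an invariant set. This set must be verified by other means, the simulator must be exact, and the shield may be far from optimal. We address all three limitations for black-box dynamics with Gaussian noise. Our main result is a near-optimal shield that tolerates adversarial model error. Its number of simulator calls is polynomial in the horizon and linear in the *memory* of the closed loop—i.e., the number of states that remain distinguishable after being driven by the same disturbances. The state dimension enters this bound only through the memory. The shield does not need to know the memory, and its safety guarantee holds for every measurable system. We also prove that the dependence on memory and on model error is necessary.**

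## I. Introduction

A shield monitors a learned policy and overrides actions that may lead to failure. Computing an optimal shield appears to be intractable: gridding is exponential in the state dimension, and search is exponential in the horizon.

*Statistical model predictive shielding (SMPS)*, due to Bastani, Li, and Xu [3], avoids both costs. It accepts an action if sampled rollouts of a backup policy safely reach an invariant set $\mathcal X_{\text{inv}}$. However, three difficulties remain: (i) constructing $\mathcal X_{\text{inv}}$ requires Lipschitz constants and bounded noise, so the MuJoCo experiments in [3] estimate it heuristically, (ii) the guarantee does not cover systematic errors in the simulator, and (iii) it says nothing about how the shield compares to the best possible one.

These difficulties share a cause. A short rollout says little about what a policy or a persistent model error can do over a long time. We show that *pairs* of rollouts supply the missing information. If two rollouts driven by the same disturbances come within one standard deviation of each other, then the next disturbance can make them coincide, and a single analysis covers both futures. Sampling can itself certify that such meetings keep happening, even against an adversary.

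*a) Contributions:* Consider a horizon of $T$ steps divided into windows of $N$ steps, and a model error of at most $d_{\max}$ noise standard deviations per step.

- We give a variant of SMPS that needs no invariant set and tolerates model error. For fixed $d_{\max}^2N$, it achieves failure probability $\epsilon$ using $(T/\epsilon)^{1+o(1)}$ rollouts per step (Theorem IV.2).
- We give a shield whose safety is within $\epsilon$ of optimal when choosing from a finite set of policies $\Pi$ at $\ell$ points in each window. If the memory is $M$, then each decision takes $M\,e^{O(d_{\max}^2N)}(T|\Pi|/\epsilon)^{O(\ell)}$ simulator calls (Theorem V.3).
- We prove that factors $M$ and $e^{\Omega(d_{\max}^2N)}$ are necessary for verification, and that rapid mixing is no substitute for small memory (Theorem VI.1).

*b) Example:* Consider a walking robot whose controllers damp out all but $k$ directions of the state—e.g., position, heading, and gait phase. If the safe set has diameter $R$, then the memory is $R^{O(k)}$ regardless of the number of joints (Proposition V.4). Our algorithm is not told which directions are damped, or that any are. If none are, then it is slow but still safe.

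## II. Background & Related Work

Shields based on rollouts [3, 15], including a recent distributionally robust one [5], rely on a certified backup. Shields that spend a risk budget instead rely on a known finite model [8]. Our shield in Section V uses such a budget, with charges given by advantages as in [22]. Our contribution is computing these charges from a black box.

The required values can be computed by gridding [1], or by sparse sampling [9], which is independent of the dimension but exponential in the horizon. Random grids [21] are polynomial given a known distribution that dominates all transitions. Algorithms based on coverability [17] do not need this distribution, but they need a function class containing the true values. We need neither. Our planner combines sparse sampling with common random numbers [18], the Poisson functional representation [14], and exploration that tries to escape the known states [10, 11].

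For Gaussian noise, policy smoothing [12] transfers guarantees from a black-box simulator to a perturbed system. When the error persists for $T$ steps, it needs on the order of $e^{d_{\max}^2T/2}$ rollouts. Work on differential privacy [2, 7] removes the analogous dependence on $T$ by *assuming* that the update is globally nonexpansive. We test the property that we need on random trajectories.

Finally, coupling by contraction followed by a single merge is known as one-shot coupling [20], and observed coalescence has been used to certify the convergence of a fixed Markov chain [4, 19]. To our knowledge, it has not been used to certify safety against adaptive policies and model errors.

## III. Problem Formulation

The robot has state $x_t\in\mathbb R^n$, known initial state $x_0$, and dynamics
$$x_{t+1}=f(x_t,u_t)+v_t,\qquad v_t=w_t+d_t,$$
where $w_t$ is noise and $d_t$ is model error. A *simulator call* evaluates $f$ at a point of our choice.

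**Assumption III.1.** The map $f$, all policies, and $\mathcal X_{\text{safe}}$ are measurable. The $w_t\sim\mathcal N(0,I)$ are i.i.d. The error $d_t$ may depend on everything that happens before $w_t$ is drawn, and $\|d_t\|_2\le d_{\max}$.

Any known nonsingular covariance reduces to $I$ by a change of coordinates. The robot *fails* if $x_t\notin\mathcal X_{\text{safe}}$ for some $t<T$. We take $T$ to be finite since Gaussian noise eventually leaves every bounded set.

Let $\varphi$ be the density of $\mathcal N(0,I)$, let $\Phi$ be the standard normal distribution function, and let $G_r(p)=\Phi(\Phi^{-1}(p)+r)$. For $r\ge0$, this function is increasing and concave with $G_r(0)=0$. By concavity and Cauchy–Schwarz, respectively,
$$G_r(p+q)\le G_r(p)+G_r(q),\qquad G_r(p)\le e^{r^2/2}\sqrt p. \tag{1}$$
We use the following known result [6, 12], and recall its proof in Appendix A.

**Lemma III.2.** *Suppose that each $a_i$ is chosen before $w_i$ is drawn, and that $\sum_i\|a_i\|_2^2\le r^2$ always holds. Then, for every measurable set $E$ of finite sequences,*
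$$\mathbb P\big((w_i+a_i)_i\in E\big)\le G_r\big(\mathbb P((w_i)_i\in E)\big).$$
*The same holds conditional on any earlier history.*

## IV. Shielding without an Invariant Set

We begin with a direct modification of SMPS. Given a state $x$ and $N-1$ disturbances $\omega$, let $y_0=x,y_1,\dots,y_{N-1}$ be the simulated trajectory of $\pi_{\text{backup}}$, and let
$$m(x,\omega)=f(y_{N-1},\pi_{\text{backup}}(y_{N-1}))$$
be the mean of the next state. Fix any *anchor* $\bar x$—e.g., the robot at rest.

**Definition IV.1.** A state $x$ is *$\omega$-recoverable* if (i) $y_0,\dots,y_{N-1}\in\mathcal X_{\text{safe}}$, and (ii) $\|m(x,\omega)-m(\bar x,\omega)\|_2\le1$.

In other words, the rollout must catch up with a twin that starts at the anchor. Before deployment, Algorithm 1 also checks that the twin itself ends up in a recoverable state. This check replaces invariance.

**Algorithm 1** Twin shielding. Every trial uses fresh Gaussian disturbances.

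```
procedure StartUp
    require in K trials: x_0 is ω-recoverable
    require in K trials: m(x̄, ω) + w is ω′-recoverable
procedure Shield(x, u)
    if in all of K trials f(x, u) + w is ω-recoverable then return u
    else return π_backup(x)
```

We have the following guarantee, which we prove in Appendix A.

**Theorem IV.2.** *Let $r=1+d_{\max}\sqrt{2N}$. For every learned policy and every model error, the probability that StartUp passes and the robot fails is at most $2T\,G_r(1/K)$. This is at most $\epsilon\in(0,1]$ if*
$$K\ge\frac{2T}{\epsilon}\exp\Big(r\sqrt{2\log(2T/\epsilon)}+\frac{r^2}{2}+r\Big).$$

**Remark IV.3.** Suppose that the backup closed loop contracts distances by a factor $\alpha$ on a safe set of diameter $R$, and that $\alpha^NR\le1$. Then, condition (ii) holds whenever both rollouts are safe, so the algorithm rejects only after seeing an unsafe rollout. Contraction helps the checks pass, but Theorem IV.2 does not rely on it.

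## V. Optimal Shielding

Algorithm 1 requires the backup to forget its initial state entirely, and it considers only one way to recover. We now remove both restrictions.

*a) Optimal safety:* Let $\Pi$ be a finite set of feedback policies—e.g., $\{\hat\pi,\pi_{\text{backup}}\}$. Divide the horizon into windows of $N$ steps, and each window into $\ell$ equal *stages*, for a total of $H$ stages. One policy is used in each stage, so $\ell=N$ allows switching at every step.

Let $r=d_{\max}\sqrt{N/\ell}$ and $G=G_r$. For a random variable $\psi\in[0,1]$, define
$$\rho[\psi]=\int_0^1G\big(\mathbb P(\psi>s)\big)\,ds.$$
By Lemma III.2, if $\psi$ is a function of the disturbances in one stage, then its conditional expectation on the real robot is at most $\rho[\psi]$ computed in simulation.

Let $x'$ be the result of simulating $\pi$ from $x$ for one stage, with $x'=\bot$ if any state at which an action is taken is unsafe. Define
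$$Q_h(x,\pi)=\rho[V_{h+1}(x')],\qquad V_h(x)=\min_{\pi\in\Pi}Q_h(x,\pi), \tag{2}$$
where $V_h(\bot)=1$, and $V_H(x)=0$ for $x\neq\bot$. Let $V^*=V_0(x_0)$.

If $d_{\max}=0$, then $V^*$ is the smallest failure probability of any rule for choosing among $\Pi$. Otherwise, it is the optimal value against an adversary who can raise the probability of events in each stage from $p$ to $G(p)$. This adversary is at least as strong as our model errors.

*b) Memory:* Consider a window with initial state $x$, policies $\vec\pi\in\Pi^\ell$, and first $N-1$ disturbances $\omega$. Let $m(x,\vec\pi,\omega)$ be the mean of its final state.

A *codebook* of size $M$ measurably assigns a list of $M$ points to each $(\vec\pi,\omega)$. A window is *novel* if the robot has not failed and $m(x,\vec\pi,\omega)$ is at distance more than $1$ from every point on its list. Given a history of $h$ stages, let $B_h$ be the worst-case probability of a future novel window. That is, $B_H=0$ and $B_h=\max_\pi\rho[\psi]$, where $\psi=1$ if the next stage completes a novel window, and $\psi=B_{h+1}$ otherwise.

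**Definition V.1.** The *memory* $M(\theta)$ is the smallest size of a codebook with $B_0\le\theta$.

The lists depend on $\omega$, so the spread caused by recent noise is not counted. States that are hard to reach are not counted either. The codebook is used only in the analysis.

*c) Coalescing rollouts:* For each stage, we draw $K$ independent *seeds*, which are shared by all states and policies. A seed normally consists of the disturbances for that stage.

In the last stage of a window, we replace the last disturbance by a unit-rate Poisson process on $\mathbb R^n\times\mathbb R_{>0}$. A rollout with mean $m$ selects the point $(z,t)$ that minimizes the *score* $t/\varphi(z-m)$, and moves to $z$. By the mapping theorem for Poisson processes [14],
$$z\sim\mathcal N(m,I)\quad\text{and}\quad t/\varphi(z-m)\sim\text{Exp}(1),\quad\text{independently.} \tag{3}$$
Thus, every rollout has exactly the right distribution, yet rollouts with nearby means often move to the *same* state.

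The seeds define a finite graph whose nodes are pairs (stage, state). *Expanding* a node computes its $K|\Pi|$ successors. On this graph, we replace $\rho$ by its empirical version $\hat\rho$, which gives weight $G(j/K)-G((j-1)/K)$ to the $j$th largest of the $K$ values. The *frontier* consists of the unexpanded successors, other than $\bot$ and those at stage $H$.

**Algorithm 2** Optimal shielding with risk budget $b\ge0$.

```
procedure Plan(h, x)
    draw fresh seeds and expand the root (h, x)
    loop
        compute the escape value E of the root by backward induction,
            using ρ̂ and max over Π, with value 1 on the frontier
            and value 0 at ⊥ and at stage H
        if E ≤ 6ξ then break
        sample a path using the maximizing policies and weights,
            conditioned on reaching the frontier; expand its last node
    return Q̄(·), the root values of (2) using ρ̂, with value 1 on the frontier

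procedure Shield(h, x, π)
    Q̄ ← Plan(h, x);  c ← Q̄(π) − min Q̄
    if spent + c ≤ b then spent ← spent + c; return π
    else return argmin Q̄
```

Initially, spent is zero. Given $\xi,\delta\in(0,1)$, we let $\eta=(\xi/H)^2e^{-r^2}$, and let $K$ be the smallest positive integer such that
$$4H(K|\Pi|)^He^{-2K\eta^2}\le\delta. \tag{4}$$
We prove the next two results in Appendix B.

**Theorem V.2.** *For every system, Plan halts, and with probability at least $1-\delta$ it satisfies $|\bar Q(\pi)-Q_h(x,\pi)|\le7\xi$ for all $\pi$. If the current history has $B_h\le\xi$ for some codebook of size $M$, then with probability at least $1-2\delta$, the number of simulator calls is at most*
$$M\,e^{O(d_{\max}^2N)}\big(2T|\Pi|/(\xi\delta)\big)^{O(\ell)}.$$
*The same holds with $\max$ in place of $\min$ in (2).*

The version with $\max$ verifies safety ahead of time, against every rule for choosing among $\Pi$. The version with $\min$ gives our main result.

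**Theorem V.3.** *Let $\epsilon\in(0,1/2]$, $\xi=\epsilon/(28H)$, and $\delta=\epsilon/(4H)$. For every system, every way of proposing policies, and every model error, Algorithm 2 satisfies the following.*

1. *(Safety) The robot fails with probability at most $V^*+b+\epsilon$.*
2. *(Permissiveness) With probability at least $1-\epsilon$, a proposal is overridden only if accepting it would raise the exact total $\sum_h(Q_h-V_h)$ above $b-\epsilon$. If $d_{\max}=0$ and $b>\epsilon$, then a learner that fails with probability $p$ when run alone is ever overridden with probability at most $(p-V^*)/(b-\epsilon)+\epsilon$.*
3. *(Cost) With probability at least $1-\epsilon$, the number of simulator calls in every decision is at most*
$$M\Big(\frac{\epsilon^2}{56H}\Big)\cdot e^{O(d_{\max}^2N)}\cdot(T|\Pi|/\epsilon)^{O(\ell)}.$$

*d) Systems with small memory:* The following bound uses the squeezing argument of Ladyzhenskaya [13]; see Appendix C.

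**Proposition V.4.** *Let $\mathcal X_{\text{safe}}$ have diameter at most $R\ge2$. Suppose that on this set, each closed loop $F(x)=f(x,\pi(x))$ is $L$-Lipschitz and satisfies*
$$\|(I-P)(F(x)-F(y))\|_2\le\alpha\|x-y\|_2,$$
*where $\alpha<1$ and $P$ is an orthogonal projection of rank $k$. For $N=\lceil2\log R/(1-\alpha)\rceil$, we have $M(0)\le(1+8L/(1-\alpha))^{kN}$.*

For fixed $L$, $\alpha$, and $d_{\max}$, a decision therefore costs $R^{O(k+1)}\,\text{poly}(T|\Pi|/\epsilon)$ calls when $\ell=1$. When the shield may switch at every step, the cost is quasi-polynomial for fixed $k$.

**Remark V.5.** The Poisson processes can be sampled lazily. A query with mean $m$ and winning score $s$ reveals the region $\{t\le s\varphi(z-m)\}$. For a new mean, we generate candidates in order of increasing score and discard those in revealed regions. We stop at the first survivor, or upon passing the score of a stored point. By (3) and a union bound, all winning scores are $O(H\log(K|\Pi|)+\log(H/\delta))$ with probability $1-\delta$. Thus, with high probability, the arithmetic is polynomial in $n$, $H$, and the number of simulator calls.

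## VI. Lower Bounds

Call a verifier *sound* if it certifies a system with probability at most $1/3$ whenever some sequence of policies and model errors causes failure with probability at least $1/2$. Its *cost* on a system is the number of simulator calls it needs to certify that system with probability $2/3$. We prove the following in Appendix D.

**Theorem VI.1.** *For every sound verifier, each of the following occurs for some system whose worst-case failure probability is at most $0.01$.*

1. *The memory is at most $M$ and the cost is $\Omega(M)$.*
2. *The memory is $1$ and the cost is at least $\frac13e^{d_{\max}^2N/18}$, for any $d_{\max}\le1$ with $d_{\max}^2N\ge18$.*
3. *The memory is at most $M$, each policy mixes to within total variation $0.01$ in two steps, and the cost is $\Omega(M^{1/6})$.*

In the second case, $T=2N$, so the exponential cost of policy smoothing cannot be avoided for arbitrary systems. The third case explains why we define memory using shared disturbances: a system can forget in distribution without this being visible to any efficient test.

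## VII. Conclusion

We have shown that coalescing rollouts can replace invariant sets, and that they yield near-optimal shields at a cost governed by memory. Our results assume nondegenerate Gaussian noise of known covariance. When $d_{\max}>0$, optimality is relative to the adversary in (2). The polynomial in Theorem V.3 is large, and we have not evaluated the algorithms experimentally. Reducing this polynomial and handling noise that enters only through the actions are natural next steps.

## Appendix A: Proof of Theorem IV.2

First, we prove Lemma III.2. Append a step so that $\sum_i\|a_i\|_2^2=r^2$ exactly, and let $S=\sum_i\langle a_i,w_i\rangle$. Iterated conditioning gives $\mathbb Ee^{\lambda S}=e^{\lambda^2r^2/2}$, so $S\sim\mathcal N(0,r^2)$. Under the measure with density $e^{-S-r^2/2}$, the vectors $w_i+a_i$ are i.i.d. standard normal and $S\sim\mathcal N(-r^2,r^2)$. By the Neyman–Pearson lemma, among events of probability $p$ under this measure, the original probability is maximized by an event $\{S\ge c\}$. Its probability is $G_r(p)$. □

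Next, for all $q\in[0,1]$, we have
$$(1-q)^KG_r(q)\le G_r(1/K). \tag{5}$$
This is clear if $q\le1/K$. Otherwise, concavity gives $G_r(q)\le Kq\,G_r(1/K)$, and $Kqe^{-Kq}\le1$.

Continue the real process past $T$, and let $\omega_s=(v_s,\dots,v_{s+N-2})$. Let $R_s$ be the event that $x_s$ is $\omega_s$-recoverable. This event is defined whether or not the backup is actually used. Consider the following events:

- (a) $R_0$ does not hold.
- (b) The proposal at time $t$ is accepted, and $R_{t+1}$ does not hold.
- (c) $R_s$ holds, the backup is used at times $s,\dots,s+N-1$, and $R_{s+N}$ does not hold.

Restricting to $t+1<T$ and $s+N<T$ leaves at most $2T$ events. Suppose that none occurs, and consider any time $t<T$. Let $s\le t$ be the time just after the last earlier acceptance, or $s=0$ if there is none. Then, $R_s,R_{s+N},\dots$ hold up to the block containing $t$, so $x_t$ is safe.

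It remains to show that each event, jointly with StartUp passing, has probability at most $G_r(1/K)$. For (a) and (b), condition on the history before the relevant trials, and let $q$ be the probability that one trial fails. All trials pass with probability $(1-q)^K$. Given this, recoverability fails on the real robot with probability at most $G_r(q)$ by Lemma III.2. The bound follows from (5).

For (c), let $E$ be the set of $(\omega,w,\omega')$ such that $m(\bar x,\omega)+w$ is not $\omega'$-recoverable, and let $q$ be its Gaussian probability. Let $c=m(x_s,\omega_s)-m(\bar x,\omega_s)$ if this vector has norm at most $1$, and $c=0$ otherwise. Note that $c$ is determined before $w_{s+N-1}$ is drawn. On event (c),
$$x_{s+N}=m(\bar x,\omega_s)+(v_{s+N-1}+c),$$
so $(\omega_s,\,v_{s+N-1}+c,\,\omega_{s+N})\in E$. This sequence differs from the noise by a predictable shift of norm at most $d_{\max}\sqrt{2N}+1=r$. Thus, its conditional probability of lying in $E$ is at most $G_r(q)$. StartUp passes with probability at most $(1-q)^K$, so (5) applies again.

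Finally, let $z=-\Phi^{-1}(\epsilon/2T)$, so $0\le z\le\sqrt{2\log(2T/\epsilon)}$. The Gaussian hazard rate at $y\ge0$ is at most $y+1$. Integrating it gives $\Phi(-z-r)\ge\Phi(-z)e^{-rz-r^2/2-r}$. The stated $K$ therefore satisfies $1/K\le\Phi(-z-r)$, and the claim follows. ∎

## Appendix B: Proofs of Theorems V.2 and V.3

By (1), we have $HG(\eta)\le\xi$. Since $G$ is concave, $\hat\rho[\psi]$ is the maximum of $\sum_i\lambda_i\psi_i$ over probability vectors $\lambda$ satisfying $\sum_{i\in J}\lambda_i\le G(|J|/K)$ for all $J$. Thus, $\hat\rho$ is monotone, subadditive, and $1$-Lipschitz in the supremum norm.

Unfold the full sampled graph into a tree of histories. For a Poisson step, the disturbance recorded in the history is $z-m$.

When analyzing cost, fix a codebook and let $\Lambda=e/\eta$. Call an edge *bad* if it completes a window without failure and its selected point satisfies
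$$t>\Lambda\sum_{j=1}^M\varphi(z-c_j),$$
where $c_1,\dots,c_M$ is the list for that window. Define $B'_h$ in the same way as $B_h$, with bad edges in place of novel windows.

**Lemma B.1.** *We have $B'_h\le B_h+\xi$ for every history.*

*Proof:* Condition on everything except the Poisson process that ends the window. If the window is safe and not novel, then some $c_j$ is within distance $1$ of $m$. By (3),
$$\mathbb E\frac{t}{\varphi(z-c_j)}=\mathbb E\frac{\varphi(z-m)}{\varphi(z-c_j)}=e^{\|m-c_j\|_2^2}\le e.$$
By Markov's inequality, an edge is bad without being novel with probability at most $\eta$.

Suppose that $B'_{h+1}\le B_{h+1}+\kappa$ for all histories, and let $\psi',\psi$ be the payoffs in the two recursions. Then, $\mathbb P(\psi'>s+\kappa)\le\mathbb P(\psi>s)+\eta$. By (1), $\rho[\psi']\le\rho[\psi]+\kappa+G(\eta)$. The claim follows by induction. ∎

Let $\hat Q$ and $\hat B'$ be the values obtained by using $\hat\rho$ on the full tree.

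**Lemma B.2.** *With probability at least $1-\delta$, the root values satisfy $|\hat Q-Q|\le\xi$ and $|\hat B'-B'|\le\xi$.*

*Proof:* Fix a position in the tree, a policy, and one of the two recursions. The history at that position depends only on seeds from earlier stages. Thus, the $K$ payoffs computed using the *true* next-stage values are conditionally i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], their empirical distribution function is uniformly within $\eta$ of the true one, except with probability $2e^{-2K\eta^2}$. In that case, $\hat\rho$ and $\rho$ differ on these payoffs by at most $G(\eta)$.

There are at most $H(K|\Pi|)^H$ pairs of a position and a policy. By (4), all of these bounds hold together with probability at least $1-\delta$. Since $\hat\rho$, $\min$, and $\max$ are $1$-Lipschitz, the error at the root is at most $HG(\eta)\le\xi$. ∎

Call a node *good* if it is the root or is reached by a path with no bad edge.

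**Lemma B.3.** *The expected number of good nodes other than $\bot$ is at most $2\ell HM\Lambda(K|\Pi|)^{2\ell}$.*

*Proof:* A window has at most $(K|\Pi|)^\ell$ sequences of policies and seeds. Each sequence determines a list, regardless of the state at which the window starts. If the root lies inside a window, then the earlier part of this sequence is fixed by the real history.

The list is independent of the Poisson process that ends the window, and the region $\{t\le\Lambda\sum_j\varphi(z-c_j)\}$ has volume $M\Lambda$. Thus, the expected number of good nodes at the ends of windows is at most $HM\Lambda(K|\Pi|)^\ell$. Every other good node descends from one of these, or from the root, in fewer than $\ell$ stages. The claim follows. ∎

Now, we prove Theorem V.2.

*Proof:* The graph is finite, so Plan halts. Let $\bar V$ be the values computed with value $1$ on the frontier, and let $E$ be the escape values. At frontier and terminal nodes, we have $\hat V\le\bar V\le\hat V+E$. Monotonicity and subadditivity of $\hat\rho$ propagate this inequality backward, for either $\min$ or $\max$ in (2). At termination, we therefore have $\hat Q\le\bar Q\le\hat Q+6\xi$ at the root. Accuracy follows from Lemma B.2.

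Next, suppose that $B_h\le\xi$, and fix seeds for which Lemma B.2 holds. By Lemma B.1, $\hat B'\le3\xi$ at the root. Each iteration uses policies and weights that are feasible in the recursion for $\hat B'$. Before conditioning, its path therefore contains a bad edge with probability at most $3\xi$, whereas it reaches the frontier with probability more than $6\xi$. Thus, each iteration expands a good node with probability at least $1/2$.

No node is expanded twice, so the expected number of expansions is at most twice the number of good nodes. By Lemma B.3 and Markov's inequality, with probability at least $1-2\delta$ there are at most $4\ell HM\Lambda(K|\Pi|)^{2\ell}/\delta$ expansions. Each takes at most $NK|\Pi|$ calls. Finally, $K$ and $\Lambda$ are polynomial in $H|\Pi|e^{r^2}/(\xi\delta)$, and $\ell r^2=d_{\max}^2N$. The claim follows. ∎

Finally, we prove Theorem V.3.

*Proof:* Let $A_h=Q_h-V_h\in[0,1]$ for the state and policy used at stage $h$, with $A_h=0$ after failure. Lemma III.2 gives $\mathbb E[V_{h+1}\mid\text{past}]\le V_h+A_h$. Thus,
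$$\mathbb P(\text{fail})\le V^*+\mathbb E\sum_hA_h, \tag{6}$$
with equality if $d_{\max}=0$.

When Plan is accurate, every estimated advantage is within $14\xi=\epsilon/(2H)$ of the true one. The estimated advantages of the policies used sum to at most $b$, since an override has estimate zero. Each inaccurate call adds at most $1$. Hence, $\mathbb E\sum_hA_h\le b+\epsilon/2+H\delta$, which proves safety.

All calls are accurate with probability at least $1-\epsilon/4$. In that case, an override implies that the true total, including the proposal, exceeds $b-\epsilon/2$. If $d_{\max}=0$, couple the shielded and unshielded runs until the first override. By (6), the unshielded total has expectation $p-V^*$. Permissiveness follows from Markov's inequality.

For cost, take a codebook with $B_0\le\epsilon^2/(56H)$. The payoff defining $B_h$ is at least $B_{h+1}$, so by Lemma III.2, $B_h$ is a nonnegative supermartingale on the real robot. It ever exceeds $\xi$ with probability at most $B_0/\xi\le\epsilon/2$. Applying Theorem V.2 to each call adds probability at most $2H\delta=\epsilon/2$. The claim follows. ∎

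## Appendix C: Proof of Proposition V.4

Let $Y\subseteq\mathcal X_{\text{safe}}$ have diameter at most $D$. Then, $PF(Y)$ lies in a $k$-dimensional ball of radius $LD$. This ball can be covered by at most $J=(1+8L/(1-\alpha))^k$ balls of radius $(1-\alpha)D/4$. Thus, $F(Y)$ splits into at most $J$ pieces of diameter at most $\alpha D+(1-\alpha)D/2=\beta D$, where $\beta=(1+\alpha)/2$.

Adding a shared disturbance and discarding unsafe states do not increase diameters. For fixed $(\vec\pi,\omega)$, the means of all safe windows therefore lie in at most $J^N$ pieces of diameter at most $\beta^NR\le1$. We list one point from each piece. □

## Appendix D: Proof of Theorem VI.1

Each construction uses a spacing $S$. We take it large enough that the rounding errors caused by noise have negligible probability.

*Part 1.* Let $M$ be a power of two, $n=N=1$, $d_{\max}=0$, and $x_0=S$. The two policies are the constant actions $u\in\{0,1\}$. Let $j(x)\in\{1,\dots,M-1\}$ be nearest to $x/S$. Set $f(x,u)=S(2j+u)$ if $j<M/2$, and $f(x,u)=Sj$ otherwise. With $\mathcal X_{\text{safe}}=[0,SM]$ and $T=\log_2M+2$, this system is safe and has memory at most $M$.

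Changing $f$ to $-S$ on one random cell $j\ge M/2$ makes it unsafe. A verifier making $q$ calls sees the change with probability at most $2q/M$, so $q\ge M/6$.

*Part 2.* Write $d=d_{\max}$. Let $n=N$, $T=2N$, $x_0=0$, $\mathcal X_{\text{safe}}=[-2S,2S]^N$, and
$$f(x)=\big(0,\,S\operatorname{sign}x^{(1)},\dots,S\operatorname{sign}x^{(N-1)}\big).$$
This system is safe. Its mean after $N$ steps does not depend on the initial state, so its memory is $1$.

For a random $\sigma\in\{\pm1\}^N$, change $f$ to $(3S,\dots,3S)$ wherever the signs of $x$ agree with $\sigma$ in at least $(1/2+d/6)N$ places. By Hoeffding's inequality, each call sees the change with probability at most $e^{-d^2N/18}$.

On the other hand, errors $\pm d$ in the first coordinate make the signs agree independently, each with probability $\Phi(d)\ge1/2+d/3$. Up to rounding errors, the changed system then fails with probability at least $1-e^{-d^2N/18}>1/2$. The bound follows.

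*Part 3.* Let $n=N=1$, $d_{\max}=0$, $x_0=S$, and $\mathcal X_{\text{safe}}=[0,S(M+1)]$, with cells $j\in\{1,\dots,M\}$ and actions $u\in\{0,1\}$. Divide the line into many bins of equal Gaussian probability, and let $i$ be the bin containing $x-Sj(x)$. Set $f(x,u)=S\,g(j,u,i)$, where the entries of $g$ are i.i.d. uniform cells. This system is safe and has memory at most $M$. With enough bins, it mixes as claimed with probability at least $0.99$, by the law of large numbers.

To define an unsafe system, let $k=\lceil\log_2M\rceil$, $s=\lceil M^{1/3}\rceil$, and $T=k+2$. Draw a secret $\sigma\in\{0,1\}^k$ and layers $1,\dots,k$, each consisting of $s$ uniform cells. Layer $0$ is the initial cell. For $j$ in layer $a<k$ and $u=\sigma_{a+1}$, let each entry $g(j,u,i)$ be a uniformly indexed member of layer $a+1$. Layer $k$ maps to $-S$, and all other entries are as before. When the layer cells are distinct, playing $\sigma$ causes failure.

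We couple the two experiments for $q$ queries to distinct entries. Draw each layer cell only when it is first returned through its index, and draw the remaining ones at the end. The verifier sees i.i.d. uniform answers in both experiments unless one of the following occurs:

- An index in a layer is selected twice. This has probability at most $q^2/s$.
- A newly drawn cell equals the initial cell, or one drawn or queried earlier. This has probability at most $(2q+ks+1)^2/M$.
- Neither of the above occurs, and a chain of $k$ queries from the initial cell spells $\sigma$. Each query ends at most one chain, and the answers in the safe system are independent of $\sigma$. Thus, this has probability at most $q2^{-k}$.

For $q\le M^{1/6}/4$ and large $M$, these probabilities sum to less than $0.1$. Soundness and a cost of at most $q$ on all of the mixing systems would require a gap of more than $0.3$. The claim follows. ∎
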